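# HOW FAR THE CHEBYSHEV–HALLEY FAMILY EXTENDS BEYOND α = 1

Claude

*Autonomous unpublished manuscript*

Under Yamamoto's Kantorovich-type conditions, the Chebyshev–Halley methods are known to converge for $0\le\alpha\le1$. Assuming that the domain contains the ball on which the majorising polynomial decreases, we prove convergence up to $\alpha=1+c_0/\Lambda^2$. Here $c_0$ is an absolute constant, and $\Lambda$ is the smaller of the dimension and a logarithmic measure of how close the majorant is to having a double root. Quadratic systems with the $\ell^1$ norm show that the order $\Lambda^{-2}$ is best possible as $\Lambda\to\infty$.

## Introduction

Consider the equation

$$F(x)=0,\tag{1}$$

where $F$ is a twice Fréchet differentiable map from an open convex subset $\Omega_0$ of a real Banach space $X$ into a Banach space $Y$. Write

$$\Gamma(x)=F'(x)^{-1},\qquad c(x)=-\Gamma(x)F(x),\qquad L(x)=-\Gamma(x)F''(x)c(x).$$

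The Chebyshev–Halley method with parameter $\alpha$ is

$$x_{n+1}=G_\alpha(x_n),\qquad G_\alpha(x)=x+c(x)+\tfrac12L(x)[I-\alpha L(x)]^{-1}c(x).\tag{2}$$

The values $\alpha=0,\frac12,1$ give the Chebyshev, Halley and super-Halley methods.

The scalar family was studied in [8]. Gutiérrez and Hernández [6] proved convergence in Banach spaces for $\alpha\in[0,1]$ under the conditions of Yamamoto [11], which involve a majorising polynomial $p$ with positive roots $r_1\le r_2$. The super-Halley method and related families are studied further in [3, 4, 7]. It is remarked in [6] that values $\alpha>1$ may converge, and may do so faster. For these values the residual contains a term with a negative coefficient, and the majorant argument fails.

We determine the order of the largest possible extension. Let $d$ be the dimension, and put

$$g=-p'(r_1),\qquad \Lambda=\Lambda(d,g)=\min\{d,\ 1+\log(1/g)\}.$$

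Under conditions (i)–(v) below, the method converges for $1<\alpha\le1+c_0\Lambda^{-2}$. For large $\Lambda$ it can fail at $\alpha=1+C\Lambda^{-2}$, even for a quadratic system. Thus, as $\alpha\downarrow1$:

- the least dimension in which some norm admits a counterexample has order $(\alpha-1)^{-1/2}$;
- for quadratic equations in arbitrary Banach spaces, the Kantorovich constant $1/2$ must be lowered by $\exp(-\Theta((\alpha-1)^{-1/2}))$.

We know of no earlier result giving either order. We do not consider negative $\alpha$ or compute the absolute constants.

The exponent comes from the recurrence $\delta_{n+1}=\delta_n+\delta_n^2+(\alpha-1)$, which needs about $(\alpha-1)^{-1/2}$ steps to escape from zero. We show that the relative distance from (2) to a majorised sequence obeys such a recurrence, with weights whose sum is $O(\Lambda)$. We then construct a system in which the escape takes place.

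Three tools are borrowed. Invariant sets defined by a residual bound are used as in [5]. The dimension enters through a Bernstein inequality for rational functions [1], much as in the treatment of the Kreiss matrix theorem in [9]. The counterexample builds on the description of Newton's iterates by Strahler numbers of trees [2, 10].

## Preliminaries

Our hypotheses are the following.

(i) $\Gamma_0=F'(x_0)^{-1}$ exists and is bounded.

(ii) $\|\Gamma_0(F''(x)-F''(y))\|\le k\|x-y\|$ on $\Omega_0$.

(iii) $\|\Gamma_0F(x_0)\|\le a$ and $\|\Gamma_0F''(x_0)\|\le b$.

(iv) The polynomial $p(t)=\frac k6t^3+\frac b2t^2-t+a$ has two positive roots $r_1\le r_2$.

(v) $\overline{B(x_0,r)}\subset\Omega_0$, where $r\in[r_1,r_2]$ is the positive zero of $p'$.

Conditions (i)–(iv) are those of [6]. We use $r$ rather than $r_1$ in (v) because, for $\alpha>1$, even the iterates for a scalar quadratic can overshoot $r_1$. If $k=0$, then $g=\sqrt{1-2ab}$.

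By [6, Theorem 3.1], equation (1) has exactly one solution $x^*$ in $\overline{B(x_0,r)}$, it satisfies $\|x^*-x_0\|\le r_1$, and (2) converges to it for $\alpha\in[0,1]$.

Throughout,

$$\alpha=1+\eta,\qquad0<\eta\le\tfrac1{10},\qquad\lambda=\frac{3-2\alpha}{4(2-\alpha)}<\frac14 .$$

The letter $C$ and the symbol $O$ refer to absolute constants.

We begin with the estimates needed for convergence. Replacing $F$ by $r^{-1}\Gamma_0F(x_0+r\,\cdot)$, we assume that $x_0=0$, $F'(0)=I$ and $r=1$. Then $b+k/2=1$, and $g$ is unchanged. Let $P=p-p(1)\ge p$. For $\|x\|\le t\le1$,

$$\|F''(x)\|\le P''(t)\le2,\qquad\|I-F'(x)\|\le1+P'(t),\qquad -P'(t)=(1-t)(1+kt/2).\tag{3}$$

In particular, $\|\Gamma(x)\|\le1/|P'(t)|\le1/(1-t)$ when $t<1$. Put

$$K(s)=\{y:\|y\|\le1-s,\ \|F(y)\|\le P(1-s)\},\qquad N_\theta(x)=x+\theta c(x),\qquad N=N_1 .$$

**Lemma 2.1.** *Let $0<s\le1$, $t=1-s$, and*

$$\gamma=\frac12+\frac{ks}{6(2+kt)},\qquad\beta=\frac14+\frac{(2\gamma-1)(10\gamma-6\gamma^2-3)}{4(1-4\gamma+6\gamma^2)} .$$

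*Then $\gamma-\frac12$ and $\beta-\frac14$ lie in $[0,s/6]$. For $y\in K(s)$ and $0\le\theta\le1$,*

$$\|c(y)\|\le\gamma s,\qquad\|L(y)\|\le\tfrac12,\qquad\|G_1(y)-y\|\le(1-\beta)s,$$

$$N_\theta(y)\in K((1-\theta\gamma)s),\qquad G_1(y)\in K(\beta s).$$

**Proof.** The bounds for $\gamma$ and $\beta$ follow from $0\le k\le2$. Direct calculation at $t$ gives $-P/P'=\gamma s$ and $PP''/P'^2=\gamma(4-6\gamma)\le\frac12$. The super-Halley step for $P$ therefore has length $(1-\beta)s$. With (3), this proves the three norm estimates.

The quadratic Taylor polynomial for $F(y+h)$ has error at most $k\|h\|^3/6$. For $h=\theta c$ it equals $(1-\theta)F(y)+\frac12\theta^2F''(y)c^2$. For $h=c+z$, where $z=\frac12L(I-L)^{-1}c$, it equals $\frac12F''(y)z^2$. The same formulae hold for $P$, with nonnegative terms and equality in the remainder. Comparison of the terms gives both inclusions. ∎

Take $\theta=2\eta/(1-\eta)$, so that $\lambda=(1-\theta/2)/4$, and define the comparison sequence

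$$y_0=0,\qquad y_{n+1}=N_\theta(G_1(y_n)).$$

Lemma 2.1 supplies numbers $s_n$, with $s_0=1$, such that $y_n\in K(s_n)$ and

$$\|y_{n+1}-y_n\|\le s_n-s_{n+1},\qquad\frac15\le\frac{s_{n+1}}{s_n}\le\frac12,\qquad\frac{s_{n+1}}{s_n}=\lambda+O(s_n).\tag{4}$$

Hence $y_n$ converges to a zero in the closed unit ball, which must be $x^*$, and

$$\|x^*-y_n\|\le s_n\le C\lambda^n .\tag{5}$$

Let $T=F'(x^*)$. By (3), $\|I-T\|\le1-g$. Define

$$\omega_n=s_n+s_n\|T(s_nI+T)^{-2}\| .$$

**Lemma 2.2.** *If $I-T$ has rank at most $d$, where $1\le d\le\infty$, then $\sum_n\omega_n\le C\Lambda(d,g)$.*

**Proof.** For $s>0$ we have $\|(sI+T)^{-1}\|\le1/(s+g)$. Thus $\omega_n\le s_n+2s_n/(s_n+g)$, and (4) gives the bound $C(1+\log(1/g))$.

Suppose now that $d<\infty$. The contraction $I-T$ is annihilated by a polynomial of degree at most $d+1$ whose zeros lie in the closed unit disc. For a unit vector $x$ and a unit functional $\ell$, the function

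$$f(s)=\ell\big(s(sI+T)^{-1}x\big)$$

is therefore rational, and $|f|\le1$ on $(0,\infty)$. Its poles, with multiplicity, belong to a list of at most $d+1$ points $-\mu_j$, where $\mu_j\ne0$ and $\operatorname{Re}\mu_j\ge0$. The list does not depend on $x$ or $\ell$.

The Borwein–Erdélyi inequality [1] implies that a rational function $\varphi$, bounded by $1$ on $\mathbb R$ and with poles $\zeta_i$ counted with multiplicity, satisfies

$$|\varphi'(w)|\le\sum_i\frac{2|\operatorname{Im}\zeta_i|}{|w-\zeta_i|^2},\qquad w\in\mathbb R .$$

Apply this to $\varphi(w)=f(w^2)$. The points $\pm i\sqrt{\mu_j}$ make angles of at least $\pi/4$ with the real axis. Since $f'(s)=\ell(T(sI+T)^{-2}x)$, taking the supremum over $x$ and $\ell$ gives

$$s\|T(sI+T)^{-2}\|\le C\sum_j\frac{\sqrt{s|\mu_j|}}{s+|\mu_j|}.$$

By (4), each term on the right has sum $O(1)$ over $s=s_0,s_1,\dots$. ∎

We shall also use the stronger norm $|v|_n=\|v\|+\|Tv\|/s_n$.

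**Lemma 2.3.** *There is an absolute $\rho\in(0,\frac18]$ with the following property. If $x=y_n+v$ and $|v|_n\le\rho s_n$, then $G_\alpha(x)$ exists, and $v^+=G_\alpha(x)-y_{n+1}$ satisfies*

$$\|v^+\|\le(\lambda+Cs_n)\|v\|+C\omega_n\Big(\frac{|v|_n^2}{s_n}+\eta s_n\Big),\qquad|v^+|_n\le C(\|v\|+\eta s_n).$$

**Proof.** We drop the index $n$, and call $y$, $N(y)$ and $G_1(y)$ the base points. Each is within $2s$ of $x^*$ and belongs to $K(\sigma)$ for some $\sigma\in[s/4,s]$.

At a point within $s/8$ of a base point, $\|\Gamma\|\le8/s$ and $F'-T=O(s)$. Thus $\Gamma(sI+T)$ and $(sI+T)\Gamma$ are $O(1)$. Using the factorisation $\Gamma T=\Gamma(sI+T)\cdot T(sI+T)^{-2}\cdot(sI+T)$, we get

$$|\Gamma w|\le C\|w\|/s,\qquad\|\Gamma Tw\|\le C\omega|w|.\tag{6}$$

*Step 1: estimates for $c$ and $L$.* Let $\bar y$ be a base point, $|\xi-\bar y|\le s/8$ and $e=x^*-\xi$. We have $-F(\xi)=Te+O(s^2)$. At $\xi=\bar y$ the left side is $O(s^2)$, so $|x^*-\bar y|=O(s)$. Hence $|e|=O(s)$, $F(\xi)=O(s^2)$ and $|c(\xi)|=O(s)$.

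Taylor's formula gives

$$-F(\xi)=\tfrac12(F'(\xi)+T)e+O(s^3),\qquad F''(\xi)e=T-F'(\xi)+O(s^2).$$

Apply $\Gamma(\xi)$ and use (6) and $s\le\omega$. We obtain $c=e/2+O(\omega s)$, and then $L=\frac12(I-\Gamma T)+O(\omega)$. Therefore

$$c(\xi)=\tfrac12(x^*-\xi)+O(\omega s),\qquad\|L(\xi)w-\tfrac12w\|\le C\omega|w|.\tag{7}$$

*Step 2: a Newton step.* Let $\xi=\bar y+w$ with $\|w\|\le s/8$, and let $B=F''(\bar y)$. Again by Taylor's formula,

$$F'(\xi)\big(N(\xi)-N(\bar y)\big)=B\big(w,\tfrac12w-c(\bar y)\big)+O(s\|w\|^2),$$

$$F'(\xi)L(\bar y)w=B\big(w,L(\bar y)w-c(\bar y)\big)+O(s\|w\|^2).$$

Use (6) in the first identity. In the difference of the two, use (7) and $\|L(\bar y)\|\le\frac12$. This gives

$$|N(\xi)-N(\bar y)|\le C\|w\|,\qquad\|N(\xi)-N(\bar y)\|\le\tfrac12\|w\|+C\omega|w|^2/s .\tag{8}$$

*Step 3: comparison of $G_1$ with $N\circ N$.* Say that a map on $\overline{B(y,\rho s)}$ has order $i$ if it is $O(s^i)$ and has Lipschitz constant $O(s^{i-1})$. Orders add under products.

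The map $\Gamma$ has order $-1$, and $F''$ has order $0$. By (8), $c=O(s)$, so $c'=L-I=O(1)$. Thus $c$ has order $1$ and $L$ has order $0$. For small $\rho$ it follows that $\|L\|\le3/5$, so $G_\alpha$ exists, and that $\Gamma\circ N$ has order $-1$.

The map $z=\frac12L(I-L)^{-1}c$ has order $1$, and

$$G_1(\xi)-N(N(\xi))=\Gamma(N(\xi))\int_0^1[F''(\xi+\tau c)-F''(\xi)]\big(c,(1-\tau)c+z\big)\,d\tau .$$

The bracket has order $1$ by (ii). Hence $G_1-N\circ N$ has order $2$, and its Lipschitz constant is $O(s)$.

Put $x''=G_1(x)$. Two applications of (8), with the general bound $|w|\le3\|w\|/s$, now give

$$|x''-G_1(y)|\le C\|v\|,\qquad\|x''-G_1(y)\|\le(\tfrac14+Cs)\|v\|+C\omega|v|^2/s .$$

For small $\rho$, Steps 1 and 2 apply at $x''$. Since $N_\theta=(1-\theta)I+\theta N$, the vector $N_\theta(x'')-y_{n+1}$ satisfies both estimates of the lemma, without the terms in $\eta$.

*Step 4: the dependence on $\alpha$.* It remains to estimate

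$$G_\alpha(x)-N_\theta(x'')=\eta\psi(L(x))c(x)-\theta c(x''),\qquad\psi(t)=\frac{t^2}{2(1-\alpha t)(1-t)}.\tag{9}$$

By (6) and Step 1, this vector has $|\cdot|$-norm $O(\eta s)$.

Let $e=x^*-x$. By (7), $(L(x)-\frac12I)c(x)=O(\omega s)$. Factoring $t-\frac12$ from $\psi(t)-\psi(\frac12)$, and noting that $\eta\psi(\frac12)=\theta/4$, we find

$$\eta\psi(L(x))c(x)=\theta e/8+O(\eta\omega s).$$

In the same way $x''=x+\frac32c(x)+O(\omega s)$, so $x^*-x''=e/4+O(\omega s)$. Then (7) gives $c(x'')=e/8+O(\omega s)$. The main terms in (9) cancel, and its norm is $O(\eta\omega s)$. ∎

We turn to the counterexample. Let $H$ be a large absolute constant, to be fixed in Lemma 2.6, and put

$$\nu=\lceil H\eta^{-1/2}\rceil,\qquad J=6\nu+3,\qquad q=\eta^{1/4},\qquad D_j=2^{-j-1}.$$

The construction depends on a parameter $\kappa\in[0,1]$. From now on $\eta$ is sufficiently small in terms of $H$. The $O$-constants do not depend on $H$. The symbol $o(1)$ refers to $\eta\to0$, uniformly in $\kappa$ and in all indices.

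Let $X$ have the $\ell^1$ norm with respect to a basis consisting of $e_\infty$ and the vectors $e_{j,\sigma}$, where $0\le j\le J$ and $\sigma\in\{-1,0,1\}$. We call $j$ the *level* and $\sigma$ the *type*. Define a commutative bilinear product by

$$e_{j,\sigma}e_{i,\tau}=e_{j,\sigma}\quad(i\le j-2),\qquad e_{j,\sigma}e_{j-1,\tau}=e_{j,\sigma\tau},$$

and, for $j<J$,

$$e_{j,\sigma}e_{j,\tau}=\begin{cases}(1-q)e_{j+1,1}+q\,e_{j+1,0},&j=2\nu-2,\\(1-\kappa)e_{j+1,1}+\kappa\,e_{j+1,-1},&j\ne2\nu-2,\ \sigma=\tau=0,\\e_{j+1,1},&\text{otherwise.}\end{cases}$$

All remaining products of basis vectors equal $e_\infty$. Then $\|xw\|\le\|x\|\|w\|$, and the sum of the coordinates, which we call the *mass*, is multiplicative. Set

$$F(x)=x-a\,e_{0,1}-\tfrac12x^2,\qquad a=\tfrac12-\eta^24^{-J},\qquad x_0=0 .\tag{10}$$

Conditions (i)–(v) hold with $\Omega_0=X$, $b=1$ and $k=0$. Writing $A_xw=xw$ and $c=c(x)$, we have

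$$I-\alpha L(x)=\Gamma(x)(I-A_{x+\alpha c}),\qquad G_\alpha(x)=x+c+\tfrac12(I-A_{x+\alpha c})^{-1}c^2.\tag{11}$$

Let $x^{[j]}$ be the part of $x$ at level $j$, and let $V_j$ be the span of the levels at most $j$. For $j<J$ we have $V_jV_{j+1}\subset V_{j+1}$. The levels above $j$, together with $e_\infty$, span an ideal. Define

$$m_j(x)=\sum_\sigma x_{j,\sigma},\qquad u_j(x)=\sum_\sigma|\sigma|x_{j,\sigma},\qquad v_j(x)=\sum_\sigma\sigma x_{j,\sigma}.$$

Then $\|x^{[j]}\|=\max(|u_j|,|v_j|)+|m_j-u_j|$. If $x\in V_j$, $w$ is at level $j+1$, and $\chi$ is one of $m,u,v$, then

$$\chi_{j+1}(xw)=\Big(\sum_{i<j}m_i(x)+\chi_j(x)\Big)\chi_{j+1}(w).\tag{12}$$

If $x$ and $w$ are both at a level $j<J$ other than $2\nu-2$, then

$$\begin{aligned}m_{j+1}(xw)&=u_{j+1}(xw)=m_j(x)m_j(w),\\v_{j+1}(xw)&=m_j(x)m_j(w)-2\kappa\,(m_j-u_j)(x)\,(m_j-u_j)(w).\end{aligned}\tag{13}$$

Let $\bar F$ be (10) with $a$ replaced by $\frac12$, and let $\bar N$ be its Newton map. A nonnegative zero $\bar x$ of $\bar F$ is given by

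$$\bar x^{[0]}=\tfrac12e_{0,1},\qquad\bar x^{[j+1]}=\tfrac12\big(I-A_{\bar x^{[0]}+\dots+\bar x^{[j]}}\big)^{-1}(\bar x^{[j]})^2,\qquad\bar x_\infty=D_J .$$

Indeed, level $j$ has mass $D_j$ by induction, and the last equation holds because the total mass is $1$.

Define the *coordinates* $(M,U,Z)$ and the *defect* $E_j$ of $x$ at level $j$ by

$$m_j(x)=D_j(1+M),\qquad u_j(x)=D_j(1-U),\qquad v_j(x)=D_j(1+Z),$$

$$E_j(x)=D_j^{-1}\sum_{i<j}\|x^{[i]}-\bar x^{[i]}\| .$$

We denote the coordinates of $\bar x$ by $(0,q_j,\bar Z_j)$.

**Lemma 2.4.** *Let $j<J$, $x\in V_j$ and $\|x\|<1$. Then $\bar N(x)\in V_{j+1}$ and*

$$\bar x-\bar N(x)=\tfrac12(I-A_x)^{-1}(\bar x-x)^2.\tag{14}$$

*If $E_j(x)=0$, then $E_{j+1}(\bar N(x))=0$. If also $j\ne2\nu-2$, the coordinates of $\bar N(x)$ at level $j+1$ are*

$$\Phi_j(M,U,Z)=\Big(M,\ \frac{U+M^2}{1+U},\ \frac{Z+f}{1-Z}\Big),\qquad f=2\kappa(M+U)(M+U-2q_j)-M^2 .\tag{15}$$

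**Proof.** We have $(I-A_x)\bar N(x)=\frac12e_{0,1}-\frac12x^2$. This gives the inclusion and (14).

If $E_j(x)=0$, the right side of (14) vanishes at all levels at most $j$. The component $w=\bar N(x)^{[j+1]}$ then satisfies

$$(I-A_x)w=\tfrac12\big[(\bar x^{[j]})^2-(x^{[j]}-\bar x^{[j]})^2\big].$$

Apply (12) and (13), using $\sum_{i<j}D_i=1-2D_j$. The new values of $1+M$, $1-U$ and $1+Z$ are respectively

$$\frac{1-M^2}{1-M},\qquad\frac{1-M^2}{1+U},\qquad\frac{1-2\kappa q_j^2-M^2+2\kappa(M+U-q_j)^2}{1-Z}.$$

This is (15). ∎

Consider the vectors which have only type $1$ below level $2\nu-1$, and whose part at that level is a multiple of $(1-q)e_{2\nu-1,1}+qe_{2\nu-1,0}$. They form a subalgebra containing $\bar x$ and all iterates of (2). In it,

$$Z=-U=M\quad(j<2\nu-1),\qquad Z=-U=(1-q)(1+M)-1\quad(j=2\nu-1).\tag{16}$$

The map $\bar N$ sends each truncation of $\bar x$ to the next. Hence (15) and (16) give, by induction,

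$$0\le q_j\le q,\qquad-2q\le\bar Z_j\le0,\qquad\frac1{q_j}=\frac1q+j-2\nu+1\quad(j\ge2\nu-1).\tag{17}$$

**Lemma 2.5.** *Let $j\le J-2$ be odd, $x\in V_j$ and $\varepsilon=E_j(x)$. Suppose that $\varepsilon,|M|,|U|\le2q$ and $-2q\le Z\le3/5$.*

*(a) $F'(x)$ is invertible. The vectors $x+c(x)$ and $x+\alpha c(x)$ belong to $V_{j+1}$. At level $j+1$ they have defect $O(\varepsilon+\eta)$ and coordinates $\Phi_j(M,U,Z)+O(\varepsilon+\eta)$.*

*(b) If $Z\le4/15$, then $G_\alpha(x)$ exists, belongs to $V_{j+2}$, and satisfies*

$$E_{j+2}(G_\alpha(x))\le\tfrac9{10}\varepsilon+O(\eta).$$

*If moreover $j\ge2\nu-1$, its coordinates at level $j+2$ are $\Phi_{j+1}\Phi_j(M,U,Z)+O(\varepsilon+\eta)$.*

**Proof.** Write $D=D_j$ and $e=\bar x-x$. By (17) and the formula for the norm of a level,

$$\|x\|\le1-D(1-Z-o(1)),\qquad\|e^{[j]}\|=D(Z+o(1)),\qquad\|e\|=O(D).$$

Let $\hat x$ be obtained from $x$ by replacing its levels below $j$ by those of $\bar x$. By (14), $\bar N(x)=\bar N(\hat x)+O(\varepsilon D)$ and $\bar N(x)-x=O(D)$. Since $\frac12-a=O(\eta^2D^2)$, both $x+c(x)$ and $x+\alpha c(x)$ equal $\bar N(x)+O(\eta D)$. They lie in $V_{j+1}$ because $A_x$ preserves that space. Lemma 2.4 now proves (a).

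The part of $e^2$ at levels at most $j$ has norm at most $\varepsilon D(\varepsilon D+2\|e^{[j]}\|)$. The higher levels form an ideal, so (14) yields

$$E_{j+1}(\bar N(x))\le\Big(\frac{2Z}{1-Z}+o(1)\Big)\varepsilon .$$

If $Z\le4/15$, the third coordinate of $\bar N(x)$ lies between $-o(1)$ and $4/11+o(1)$, and the other two are $o(1)$. We may therefore repeat the argument, obtaining

$$E_{j+2}(\bar N^2(x))\le\big(\tfrac8{11}\cdot\tfrac87+o(1)\big)\varepsilon\le\tfrac9{10}\varepsilon,\qquad\bar N^2(x)=\bar N^2(\hat x)+O(\varepsilon D).$$

For $\alpha=1$ and $a=\frac12$, formula (11) gives exactly $\bar N^2(x)$. For the actual values, $c=O(D)$ and $x+\alpha c$ each change by $O(\eta D)$, and the inverse in (11) has norm $O(1/D)$. Hence $G_\alpha(x)=\bar N^2(x)+O(\eta D)$. Formula (11) also shows that $G_\alpha(x)\in V_{j+2}$. ∎

Let $(M_n,U_n,Z_n)$ and $\varepsilon_n$ be the coordinates and defect of the iterate $x_n$ at level $2n-1$.

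**Lemma 2.6.** *For a sufficiently large absolute $H$ and all sufficiently small $\eta$, the following hold.*

*(a) Let $1\le n\le3\nu+2$, and suppose that $Z_i\le4/15$ for $1\le i<n$. Then $x_n$ exists, belongs to $V_{2n-1}$, and*

$$\varepsilon_n=O(\eta),\qquad M_n=\eta n(1+o(1))+O(\eta),\qquad|U_n|\le2q,\qquad Z_n\ge-2q .$$

*If $n\ge\nu$, then also $U_n\ge0$.*

*(b) If $\kappa=0$, then $|Z_n|\le2q$ for $1\le n\le3\nu+2$. If $\kappa=1$, then $Z_n\ge4/15$ for some $n\le3\nu$.*

**Proof.** Put $\mu=\eta\nu$. Then $\mu^2\ge H^2\eta$, $\mu\nu\ge H^2$ and $\mu=o(q)$.

(a) We use induction. By (11), $x_1\in V_1$ and $x_1=\bar x^{[0]}+\bar x^{[1]}+O(\eta)$. At each later step Lemma 2.5 gives existence and $\varepsilon_{n+1}\le\frac9{10}\varepsilon_n+O(\eta)$. Thus $\varepsilon_n=O(\eta)$.

The mass $1-\sigma_n$ of $x_n$ follows the scalar iteration for $t-a-t^2/2$. Since $g^2=2\eta^24^{-J}$, we have inductively $\sigma_n\ge4^{-n}/2$ and

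$$4\sigma_{n+1}/\sigma_n=4\lambda+O(g^2/\sigma_n^2)=1-\eta+O(\eta^2).$$

On the other hand, $4^n\sigma_n=1-M_n+O(\varepsilon_n)$. This proves the formula for $M_n$.

For $n\le\nu$, the remaining assertions follow from (16). For $n\ge\nu$ we have $M_n\ge\mu/2$ and $M_n=o(q)$. The map (15) then sends $U\in[0,2q]$ into $[M^2,2q-q^2]$. Also $f\ge-2q^2-M^2$, so it sends $Z\in[-2q,1)$ to a number at least $-2q+q^2$. For large $H$, the margins $M^2\ge H^2\eta/4$ and $q^2$ exceed the error $O(\eta)$ in Lemma 2.5. This completes the induction.

(b) If $\kappa=0$, type $-1$ never occurs. Thus $Z_n=-U_n$, and (a) applies at every step.

Let $\kappa=1$, and suppose that $Z_n<4/15$ for all $n\le3\nu$. For $2\nu\le n<3\nu$, we have $M=M_n\ge\mu$ and $U\ge0$ in both applications of (15). By (17), $q_j\le1/(2\nu)\le M/8$. Hence $f\ge M^2/2$.

Each application increases $Z$ by $(Z^2+f)/(1-Z)$. For large $H$, therefore,

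$$Z_{n+1}-Z_n\ge\tfrac12Z_n^2+\tfrac14\mu^2-O(\eta)\ge\tfrac15(Z_n^2+\mu^2).$$

On the interval from $Z_n$ to $Z_n+\frac15(Z_n^2+\mu^2)$ we have $t^2+\mu^2\le2(Z_n^2+\mu^2)$. Thus $\arctan(Z_n/\mu)$ increases by at least $\mu/10$ at each step. The total increase is at least $\mu\nu/10\ge H^2/10$, which exceeds $\pi$ for large $H$. This is impossible. ∎

## Main Theorem

**Theorem 3.1.** *There are absolute positive constants $c_0$, $C_0$ and $\eta_0$ with the following properties.*

*(a) Assume (i)–(v), and suppose that $F'(x^*)-F'(x_0)$ has rank at most $d$, where $1\le d\le\infty$. This holds in particular if $\dim X\le d$. If*

$$1<\alpha\le1+\frac{c_0}{\Lambda(d,g)^2},$$

*then the iterates (2) exist, remain in $B(x_0,r)$, and satisfy*

$$\|x_n-x^*\|\le C_0\,r\Big(\frac{3-2\alpha}{4(2-\alpha)}\Big)^n .$$

*(b) Let $1<\alpha\le1+\eta_0$. There is a quadratic map on $(\mathbb R^d,\|\cdot\|_1)$ satisfying (i)–(v) with $k=0$, $ab<\frac12$ and*

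$$\max\{d,\ 1+\log(1/g)\}\le\frac{C_0}{\sqrt{\alpha-1}},$$

*for which $I-\alpha L(x_n)$ is singular at some iterate. For every $R>0$ there is also such a map, with the same $d$, $a$ and $b$, for which some iterate exists and lies outside $\overline{B(x_0,R)}$.*

**Proof.** (a) In the normalised problem, put

$$\delta_n=\|x_n-y_n\|/s_n,\qquad\Delta_n=|x_n-y_n|_n/s_n .$$

Both vanish for $n=0$. By (4) and Lemma 2.3, whenever $\Delta_n\le\rho$ the next iterate exists and

$$\delta_{n+1}\le(1+Cs_n)\delta_n+C\omega_n(\Delta_n^2+\eta),\qquad\Delta_{n+1}\le C(\delta_n+\eta).$$

Take $c_0\le\rho^2$, and suppose that $\Delta_i\le\sqrt\eta$ for $i\le n$. The product $\prod_i(1+Cs_i)$ is bounded, so Lemma 2.2 gives $\delta_n\le C\Lambda\eta$. Hence

$$\Delta_{n+1}\le C\Lambda\eta\le C\sqrt{c_0}\,\sqrt\eta\le\sqrt\eta$$

if $c_0$ is small enough. By induction, all iterates exist and $\|x_n-y_n\|\le\rho s_n$. The assertions follow from $y_n\in K(s_n)$ and (5).

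(b) For the map (10), $d=3J+4$ and $g=\sqrt2\,\eta\,2^{-J}$, so the size bounds hold. It remains to choose $\kappa$.

Consider the set of $\kappa$ for which $x_1,\dots,x_{3\nu}$ exist and $Z_1,\dots,Z_{3\nu}<4/15$. It is relatively open in $[0,1]$. By Lemma 2.6 it contains $0$ but not $1$. Let $\kappa_1$ be the least point outside it.

By continuity and Lemma 2.6(a), at $\kappa_1$ these iterates still exist and $Z_i\le4/15$ for all $i\le3\nu$. Equality holds for some index $n$, and $n>\nu$ by (16). Throughout $[0,\kappa_1]$, the iterate $x=x_{n+1}$ therefore exists, and

$$Z_{n+1}=\frac{Z_n}{1-2Z_n}+o(1)\le\frac47+o(1).$$

Put $j=2n+2$, $c=c(x)$ and $\tilde x=x+\alpha c$. By Lemma 2.5(a), $\tilde x\in V_j$, its defect at level $j$ is $O(\eta)$, and its third coordinate there is

$$\tilde Z=\frac{Z_{n+1}}{1-Z_{n+1}}+o(1).$$

This is $o(1)$ at $\kappa=0$ and $4/3+o(1)$ at $\kappa_1$. The continuous function

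$$\ell(\kappa)=1-\sum_{i<j}m_i(\tilde x)-v_j(\tilde x)=D_j(1-\tilde Z+o(1))$$

thus vanishes at some $\kappa_0\in(0,\kappa_1)$.

The operator $I-A_{\tilde x}$ preserves level $j+1$, and by (12) it multiplies $v_{j+1}$ by $\ell(\kappa)$ there. It is singular at $\kappa_0$. By (11), so is $I-\alpha L(x_{n+1})$.

For the last assertion, note that $\det(I-A_{\tilde x})$ is rational in $\kappa$ and, by Lemma 2.6, is nonzero at $0$. Hence $x_{n+2}$ exists for all but finitely many $\kappa\in[0,\kappa_1]$. The vector $\zeta=x_{n+2}-x-c\in V_{j+1}$ solves $(I-A_{\tilde x})\zeta=c^2/2$. At level $j+1$ this gives

$$\ell(\kappa)\,v_{j+1}(x_{n+2})=v_{j+1}\big(\tfrac12(c^{[j]})^2+\alpha\,c^{[j]}\zeta^{[j]}\big).\tag{18}$$

Identifying the types $1$ and $-1$ is a homomorphism onto an algebra that does not depend on $\kappa$. The values of $m_j$ and $u_j$ at $c$ and $\zeta$ are therefore independent of $\kappa$, and we may compute them at $\kappa=0$.

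There, Lemma 2.5(a) shows that $m_j(c)$ and $u_j(c)$ equal $D_j(1+o(1))$. The same holds for $m_j(x_{n+2})$ and $u_j(x_{n+2})$, because $\varepsilon_{n+2}=O(\eta)$. Thus $m_j(\zeta)$ and $u_j(\zeta)$ are $o(D_j)$.

By (13), the right side of (18) is $D_j^2(\frac12+o(1))$, uniformly in $\kappa$. Consequently $\|x_{n+2}\|\to\infty$ as $\kappa\to\kappa_0$. ∎

**Note.** The strict inequalities $ab<\frac12$ and $\|x_{n+2}\|>R$ survive small changes in the coefficients of $F$. Escape from any prescribed ball therefore occurs on a nonempty open set of quadratic systems satisfying the Kantorovich condition.

Let $A(d,g)$ be the supremum of the numbers $A$ such that (2) is defined and converges to $x^*$ for every $\alpha\in[0,A]$ and every problem satisfying (i)–(v) with $\dim X\le d$ and $-p'(r_1)\ge g$. Let $h(\alpha)$ be the supremum of the numbers $h\le\frac12$ such that (2) is defined and converges to $x^*$, in every real Banach space, whenever (i)–(v) hold with $k=0$ and $ab\le h$.

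**Corollary 3.2.** *If $\Lambda=\Lambda(d,g)$ is finite and sufficiently large, then*

$$1+\frac{c_0}{\Lambda^2}\le A(d,g)\le1+\frac{C_0^2}{\Lambda^2}.$$

*Moreover, there are absolute $c_1,C_1>0$ such that, for all sufficiently small $\alpha-1>0$,*

$$\exp\Big(-\frac{C_1}{\sqrt{\alpha-1}}\Big)\le\frac12-h(\alpha)\le\exp\Big(-\frac{c_1}{\sqrt{\alpha-1}}\Big).$$

**Proof.** The lower bound for $A$ follows from Theorem 3.1(a) and [6]. For the upper bound, apply Theorem 3.1(b) with $\alpha-1=C_0^2/\Lambda^2$.

When $k=0$ we have $\frac12-ab=g^2/2$. Part (a) gives convergence whenever $1+\log(1/g)\le\sqrt{c_0/(\alpha-1)}$. Part (b) gives a failure with $1+\log(1/g)\le C_0/\sqrt{\alpha-1}$. These are the two bounds for $h$. ∎

## Examples

**Example 1.** For $F(t)=\frac12(1-t)^2$ and $x_0=0$, we have $d=r=1$, $g=0$ and $1-x_n=\lambda^n$. The rate in Theorem 3.1(a) is therefore attained. For $\alpha\in[0,1]$ the corresponding ratio is at least $1/4$. Thus, in each fixed dimension, some $\alpha>1$ has a strictly better worst-case linear rate under (i)–(v) than every method considered in [6].

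**Example 2.** On $C[0,1]$, let

$$F(x)(s)=x(s)-f(s)-\sum_{i=1}^d\phi_i(s)\int_0^1\Psi_i(t,x(t))\,dt,$$

where $f$ and the $\phi_i$ are continuous and the $\Psi_i$ are smooth. The range of $F'(x^*)-F'(x_0)$ lies in the span of $\phi_1,\dots,\phi_d$. Whenever (i)–(v) hold, the method therefore converges for $0\le\alpha\le1+c_0/d^2$, even if $r_1=r_2$. The integral equation of [6, Example 3] has this form with $d=1$.
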